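# Approximating the LP Bounds for the Quadratic Assignment Problem in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Adams–Johnson relaxation of the quadratic assignment problem and the higher levels of the reformulation-linearization technique. For each fixed level and arbitrary nonnegative profits, we compute the maximum of the relaxation to relative accuracy $\epsilon$ in $O(n\epsilon^{-2}\log n\log(n/\epsilon))$ real operations and $O(m)$ working storage, where $m$ and $n$ are the numbers of rows and columns. For minimization, the error is additive. The analysis rests on an error bound whose constant is independent of the problem size. In contrast, the solution set of any integer linear system with variables in $[0,1]$ and sparse encoding length $s$ is a scaled projection of a face of an Adams–Johnson relaxation with $O(s)$ rows.

## 1 Introduction

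In [10] Hager develops an iterative version of the Dual Active Set Algorithm and applies it to the linear programs (LPs) that give lower bounds for the quadratic assignment problem (QAP) [2, 18]. In his experiments, a few digits are obtained quickly, high accuracy costs much more, and methods based on factorization run out of memory. His convergence theorem gives no rate. It leaves open whether these LPs can be solved to a fixed accuracy with work close to the size of the matrix.

In this paper, we show that they can, using a different iteration. The result holds for the Adams–Johnson LPs of [10] and for every fixed level of the reformulation-linearization technique (RLT) [19], including the second and third levels used in exact QAP codes [1, 12]. The error is relative when nonnegative profits are maximized and additive when costs are minimized. Neither the matrix nor a primal vector is stored in computing the bound.

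We also account for the other two observations in [10]. With suitable 0–1 costs, solving the Adams–Johnson LP exactly, or to high accuracy, solves a general linear system with bounded variables whose encoding length is proportional to the number of rows. Moreover, no ordering of the rows gives a sparse Cholesky factor.

Earlier approaches to these LPs include interior point methods [18], dual ascent [1, 11, 12], and quadratic penalties [7]. To our knowledge, no nearly linear bound was known, even at the first level. Recent linear convergence estimates for first-order LP methods [5, 13] contain powers of the dimension, and they either depend on a condition measure of the matrix or assume total unimodularity. The nearly linear methods for mixed packing and covering [20] require nonnegative coefficients, whereas each RLT equation compares a sum of variables with another variable.

The main difficulty is to turn an approximate solution of the equations into an exact one without losing a power of the problem size. For transportation problems, a rounding of this kind appears in [3]. The closest results for higher order marginals concern no-signaling games, where only one side of the assignment is constrained. Ito [15] reduces two-player games to mixed packing and covering. Holden and Kalai [14] convert subnormalized strategies into exact ones, losing a factor that depends on the number of players. Here both sides are constrained, and the loss must tend to zero with the violation. Section 3 proves such a bound, and Section 4 combines it with the incremental technique of Garg and Könemann [8] and Young [20]. Section 5 treats exact solutions.

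## 2 LP relaxations and envelopes

An assignment of $N$ facilities to $N$ locations is a perfect matching of $K_{N,N}$. Fix $k\ge2$. The relaxation of order $k$ has a variable $y_S$ for each matching $S$ with at most $k$ edges. A *line* is a pair $(S,v)$, where $|S|<k$ and $v$ is a vertex not covered by $S$. The polytope $\mathcal P_k$ is defined by

$$y_\emptyset=1,\qquad \mathbf y\ge\mathbf 0,\qquad \sum_{f\ni v}y_{S+f}=y_S\quad\text{for every line }(S,v). \tag{2.1}$$

Here and below, $f$ ranges over the edges at $v$ that are disjoint from $S$.

This is level $k-1$ of the RLT. Its matrix has $m=\Theta(N^{2k-1})$ rows, $n=\Theta(N^{2k})$ columns, and $\Theta(n)$ nonzeros. The case $k=2$ is the Adams–Johnson LP; for $N=30$ it has the 52260 rows and 379350 columns of the problem nug30 in [10]. Constants in $O(\cdot)$ may depend on $k$. An operation is an arithmetic operation, comparison, integer part, logarithm, or exponential of real numbers.

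A matching $T$ with exactly $k$ edges is a *cell*, and a real vector indexed by cells is an *array*. Summing the equations in (2.1) gives

$$y_S=\binom{N-|S|}{k-|S|}^{-1}\sum_{T\supseteq S}y_T. \tag{2.2}$$

We therefore regard points of $\mathcal P_k$ as arrays. By (2.2), a linear or quadratic objective with nonnegative coefficients can be written as $\boldsymbol\gamma^{\mathsf T}\mathbf y$, where each $\gamma_T\ge0$ is evaluated in $O(1)$ operations.

The *upper and lower envelopes* of an array $\mathbf y\ge\mathbf 0$ are defined by $y_T^+=y_T^-=y_T$ on cells, and

$$y_S^+=\max_v\sum_{f\ni v}y^+_{S+f},\qquad y_S^-=\min_v\sum_{f\ni v}y^-_{S+f}\qquad(|S|<k),$$

where $v$ ranges over the uncovered vertices. On $\mathcal P_k$ both envelopes equal $y_S$. We measure the violation of the equations by $y^+_\emptyset-y^-_\emptyset$.

For any array $\mathbf h$, let $\|\mathbf h\|_*=|\mathbf h|^+_\emptyset$, where the absolute value is taken componentwise. This is a norm. A nonnegative family $(b_S)$ is *subfeasible* if $\sum_{f\ni v}b_{S+f}\le b_S$ wherever both sides are defined. If a subfeasible family dominates $|\mathbf h|$ on cells, then $\|\mathbf h\|_*\le b_\emptyset$ by induction.

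Finally, let $\mu(\mathbf h)=\binom Nk^{-1}\sum_Th_T$, which equals 1 on $\mathcal P_k$. Summing over the uncovered facilities gives $(j+1)\sum_{|S|=j+1}y_S^+\le(N-j)\sum_{|S|=j}y_S^+$. Hence

$$\mu(\mathbf y)\le y^+_\emptyset. \tag{2.3}$$

## 3 Completion of inexact solutions

The following error bound says that a nearly feasible array, after a small rescaling, lies componentwise below a feasible one.

**Theorem 3.1** *For each $k\ge2$ there is a constant $C$, depending only on $k$, with the following property. If $N\ge7k$ and $\mathbf y\ge\mathbf 0$ is an array, then some $\mathbf z\in\mathcal P_k$ satisfies*

$$\mathbf y\le\Psi(\mathbf y)\,\mathbf z,\qquad\text{where}\quad\Psi(\mathbf y)=y^+_\emptyset+C\,(y^+_\emptyset-y^-_\emptyset). \tag{3.1}$$

*Such a point can be computed in $O(n)$ operations.*

We will project $\mathbf y$ onto the solutions of the homogeneous equations and then dominate the correction by a small multiple of a feasible point. The first lemma supplies feasible points. Its inclusion-exclusion argument is in the spirit of [14].

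Let $G$ be a bipartite graph with $N$ vertices in all. Its *double* $\widehat G$ consists of $G$, a copy $G'$ with the two sides interchanged, and the edges $vv'$ joining each vertex to its copy. We regard $\widehat G$ as a spanning subgraph of $K_{N,N}$.

**Lemma 3.2** *Let $b_S\ge0$ be given for the matchings of $G$ with $|S|\le k$. Suppose that $b_\emptyset=1$ and*

$$\sum_{f\ni v}b_{S+f}\le\frac{b_S}{k-|S|} \tag{3.2}$$

*for every line of $G$. Then in $O(n)$ operations we can find $\mathbf z\in\mathcal P_k$, supported on matchings of $\widehat G$, with $z_S=b_S$ for all these $S$.*

**Proof** Each matching $X$ of $G$ determines a perfect matching $\widehat X$ of $\widehat G$: take $X$, its copy, and $vv'$ for each vertex $v$ not covered by $X$. For a matching $S$ and a set $W$ of vertices of $G$ not covered by $S$, let $I_{S,W}(X)$ be the indicator that $X$ contains $S$ and covers no vertex of $W$. For $v\in W$,

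$$I_{S,W}=I_{S,W-v}-\sum_{f\ni v}I_{S+f,W-v}, \tag{3.3}$$

where $f$ must also avoid $W-v$.

The functions $I_{S,\emptyset}$ are linearly independent, since they are triangular with respect to inclusion. Define a linear functional by $\Phi(I_{S,\emptyset})=b_S$ for $|S|\le k$. By (3.3), $\Phi(I_{S,W})$ is defined whenever $|S|+|W|\le k$. Induction on $|W|\ge1$, using (3.2) and (3.3), gives

$$0\le\Big(1-\frac{|W|}{k-|S|}\Big)b_S\le\Phi(I_{S,W})\le b_S.$$

Let $R$ be a matching of $K_{N,N}$ with $|R|\le k$. The indicator of $R\subseteq\widehat X$ is either identically zero or one of these $I_{S,W}$. Let $z_R\ge0$ be its image under $\Phi$. The indicators satisfy the equations in (2.1) for every $X$, so $\mathbf z$ does too.

In evaluating the recursion there are $O(N^{2k-1})$ pairs with $W\ne\emptyset$, and each costs $O(N)$ operations. □

Next we describe the projection. Put $M=N-k+1$. For $|S|=k-1$, let $h_{S,v}=\sum_{f\ni v}h_{S+f}$ denote a *line sum*, and let $\bar h_S$ be its mean over the uncovered vertices $v$. Define an operator on arrays by

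$$(\mathbf L\mathbf h)_T=\frac1M\sum_{e=(i,j)\in T}\big(h_{T-e,i}+h_{T-e,j}-2\bar h_{T-e}\big). \tag{3.4}$$

**Lemma 3.3** *Let $N\ge7k$. The operator $\mathbf L$ is symmetric and positive semidefinite. It has at most $d=(k+1)^{2k}$ distinct eigenvalues, and each nonzero eigenvalue is at least $1/2$. Its null space contains $\mathcal P_k$. Every nonzero $\mathbf h\ge\mathbf 0$ in the null space satisfies $\mathbf h/\mu(\mathbf h)\in\mathcal P_k$.*

**Proof** Consider functions of $k$ distinct facilities $i_1,\dots,i_k$ and $k$ distinct locations $j_1,\dots,j_k$, with the Euclidean inner product. Arrays are the functions invariant under permutations of the $k$ pairs $(i_a,j_a)$.

Let $\mathbf E_a$ average over the $M$ admissible values of $i_a$, with the other arguments fixed. Let $\mathbf E'_a$ do the same for $j_a$. These are orthogonal projections, and each $\mathbf E_a$ commutes with each $\mathbf E'_b$. If $\mathbf D_a=\mathbf E_a-\mathbf E_a'$, then $\mathbf D_a^2$ is an orthogonal projection, and $\mathbf L$ is the restriction of $\sum_a\mathbf D_a^2$ to arrays. The rest of the proof has 3 steps.

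I. *The null space*:
We have $\mathbf L\mathbf h=\mathbf 0$ exactly when every $\mathbf D_a\mathbf h$ vanishes, that is, when $h_{S,v}$ is independent of $v$. Call the common value $h_S$. If $|S|=k-2$ and $u\ne v$ are uncovered vertices on the same side, then

$$\sum_{e\ni u}h_{S+e}=\sum_{e\ni u}\sum_{f\ni v}h_{S+e+f}=\sum_{f\ni v}h_{S+f}.$$

The values on the two sides agree because their totals agree. Continuing downward gives all the line equations in (2.1), with $h_\emptyset=\mu(\mathbf h)$.

II. *The number of eigenvalues*:
The operator $\sum_a\mathbf D_a^2$ commutes with relabelings of the facilities and of the locations. A matrix entry of such an operator depends only on the coincidences between two facility tuples and between two location tuples. There are at most $d$ such patterns. Hence the powers of the operator span a space of dimension at most $d$.

III. *The spectral gap*:
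Let $a\ne b$. Fix all arguments except $s=i_a$ and $t=i_b$, and write a function as $g(s,t)$. With a dot denoting summation,

$$\mathbf E_a\mathbf E_bg(s,t)=\frac{g(\cdot,\cdot)-g(t,\cdot)}{M^2},\qquad \mathbf E_b\mathbf E_ag(s,t)=\frac{g(\cdot,\cdot)-g(\cdot,s)}{M^2}.$$

Thus the commutator is $[\mathbf E_a,\mathbf E_b]=M^{-1}\tau(\mathbf E_a-\mathbf E_b)$, where $\tau$ interchanges $i_a$ and $i_b$. If $\tau'$ interchanges $j_a$ and $j_b$, it follows that

$$[\mathbf D_a,\mathbf D_b]=M^{-1}\big(\tau(\mathbf E_a-\mathbf E_b)+\tau'(\mathbf E'_a-\mathbf E'_b)\big).$$

This operator has norm at most $2/M$. An array satisfies $\tau\tau'\mathbf h=\mathbf h$, so $\tau'(\mathbf E_a'-\mathbf E_b')\mathbf h=\tau(\mathbf E_b'-\mathbf E_a')\mathbf h$. Therefore

$$[\mathbf D_a,\mathbf D_b]\mathbf h=M^{-1}\tau(\mathbf D_a-\mathbf D_b)\mathbf h. \tag{3.5}$$

By symmetry, $\rho=\|\mathbf D_a\mathbf h\|=\|\mathbf D_a^2\mathbf h\|$ is independent of $a$. Using (3.5) and $\langle\mathbf u,\mathbf v\rangle\ge-\frac14\|\mathbf u-\mathbf v\|^2$, we obtain

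$$\langle\mathbf D_a^2\mathbf h,\mathbf D_b^2\mathbf h\rangle=\langle\mathbf D_b\mathbf D_a\mathbf h,\mathbf D_a\mathbf D_b\mathbf h\rangle+\langle\mathbf D_a\mathbf h,[\mathbf D_a,\mathbf D_b]\mathbf D_b\mathbf h\rangle\ge-\frac{\rho^2}{M^2}-\frac{2\rho^2}M.$$

Since $M\ge6k$,

$$\|\mathbf L\mathbf h\|^2\ge k\rho^2\Big(1-\frac{3(k-1)}M\Big)\ge\frac12k\rho^2=\frac12\langle\mathbf h,\mathbf L\mathbf h\rangle.$$

Applying this to an eigenvector gives the gap. □

**Proof of Theorem 3.1** Assume $\mathbf y\ne\mathbf 0$, and put $\theta=y_\emptyset^+-y_\emptyset^-$. There are 4 steps.

I. *Domination with a constant loss*:
Let $K=k!\binom{3k}{k}^2$. We show that for every array $\mathbf h$ there is $\mathbf z'\in\mathcal P_k$ with

$$|\mathbf h|\le K\|\mathbf h\|_*\,\mathbf z'. \tag{3.6}$$

We may assume that $\|\mathbf h\|_*=1$. Split each side of $K_{N,N}$ into $3k$ groups of nearly equal size. Any $k$ groups contain at most $N/3+k\le N/2$ vertices. For each choice of $k$ groups on each side, take a complete bipartite subgraph $G$ with $N$ vertices that contains them. Use the remaining vertices for $G'$.

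The numbers $b_S=|\mathbf h|_S^+(k-|S|)!/k!$ satisfy (3.2). Lemma 3.2 gives a feasible point equal to $|h_T|/k!$ on the cells of $G$. Every cell lies in one of these graphs, so the average of the $\binom{3k}k^2$ points satisfies (3.6).

II. *Bounds for $\mathbf L$ in the envelope norm*:
Suppose that $(b_S)_{|S|\le k-1}$ is subfeasible and that

$$\max_vh_{S,v}-\min_vh_{S,v}\le b_S\quad\text{whenever }|S|=k-1.$$

For $|S|\le k$, define

$$w_S=\frac1N\sum_{e\in S}b_{S-e}+(k-|S|)b_S,$$

omitting the last term on cells. For each line $(S,v)$,

$$\sum_{f\ni v}w_{S+f}\le\frac{N-|S|}N\,b_S+\frac1N\sum_{e\in S}b_{S-e}+(k-|S|-1)b_S\le w_S.$$

Thus $(w_S)$ is subfeasible. By (3.4), $|(\mathbf L\mathbf h)_T|\le(2N/M)w_T\le3w_T$. Consequently $\|\mathbf L\mathbf h\|_*\le3w_\emptyset=3kb_\emptyset$.

For a general array we can take $b_S=2|\mathbf h|_S^+$. For $\mathbf h=\mathbf y$ we can take $b_S=y_S^+-y_S^-$, which is subfeasible by the definition of the envelopes. This yields

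$$\|\mathbf L\mathbf h\|_*\le6k\|\mathbf h\|_*\qquad\text{and}\qquad\|\mathbf L\mathbf y\|_*\le3k\theta. \tag{3.7}$$

III. *The projection*:
Let $\lambda_1,\lambda_2,\dots$ be the distinct nonzero eigenvalues of $\mathbf L$. The orthogonal projection of $\mathbf y$ onto the null space is $\tilde{\mathbf y}=\prod_j(\mathbf I-\mathbf L/\lambda_j)\mathbf y$. Telescoping gives

$$\mathbf y-\tilde{\mathbf y}=\sum_j\lambda_j^{-1}\prod_{i<j}(\mathbf I-\mathbf L/\lambda_i)\,\mathbf L\mathbf y.$$

By Lemma 3.3 and (3.7),

$$\|\mathbf y-\tilde{\mathbf y}\|_*\le6k\theta\sum_{j=1}^d(1+12k)^{j-1}\le(1+12k)^d\,\theta.$$

IV. *Completion*:
Set $C=K(1+12k)^d$. By step I, there is $\mathbf z'\in\mathcal P_k$ such that

$$\mathbf y':=\tilde{\mathbf y}+C\theta\mathbf z'\ge\mathbf y\ge\mathbf 0.$$

The array $\mathbf y'$ lies in the null space of $\mathbf L$. So do the constant arrays, which implies that $\mu(\tilde{\mathbf y})=\mu(\mathbf y)$. By (2.3), $\mu(\mathbf y')\le\Psi(\mathbf y)$. Hence $\mathbf z=\mathbf y'/\mu(\mathbf y')$ belongs to $\mathcal P_k$ and satisfies (3.1).

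Conjugate gradients, applied to $\mathbf L\mathbf h=\mathbf L\mathbf y$ from zero, finds $\mathbf y-\tilde{\mathbf y}$ in at most $d$ iterations. Each iteration takes $O(n)$ operations, as does step I. □

The constant in this proof is very large. For the LPs of [10], an explicit projection gives a small one.

**Proposition 3.4** *For $k=2$ and $N\ge5$, the conclusion of Theorem 3.1 holds with $C=17$.*

**Proof** Scale so that $y_\emptyset^+=1$, and let $\theta=1-y^-_\emptyset$. Increase the matrix $(y_e^+)$ to a doubly stochastic matrix $(x_e)$ by adding a multiple of the outer product of its deficits. The row and column sums of $(x_e-y_e^-)$ are at most $\theta$. Increase this matrix in the same way to $(w_e)$, with all sums equal to $\theta$.

By Birkhoff's theorem, there is $\mathbf y^0\in\mathcal P_2$ with $y^0_e=x_e$. Let $\mathbf h=\mathbf y^0-\mathbf y$, so that $0\le h_{e,v}\le w_e$. Write $h(i,i';j,j')$ for its value on $\{(i,j),(i',j')\}$. The sum over $i',j'$ is at most $(N-1)w_{ij}$, and the sum over $i,j$ is at most $(N-1)w_{i'j'}$. Every other sum over two indices is at most $\theta$.

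For a function $g$ of two distinct indices, define

$$\mathbf Pg(s,t)=\frac{(N-1)\big(g(s,\cdot)+g(\cdot,t)\big)+g(t,\cdot)+g(\cdot,s)}{N(N-2)},\qquad \mathbf Qg(s,t)=\frac{g(\cdot,\cdot)}{(N-1)(N-2)}.$$

Direct summation shows that $\mathbf R=\mathbf P-\mathbf Q$ preserves both marginals of $g$. It also commutes with transposition. Hence

$$\tilde{\mathbf y}=\mathbf y^0-\big((\mathbf I-\mathbf R)\otimes(\mathbf I-\mathbf R)\big)\mathbf h=\mathbf y+(\mathbf R\otimes\mathbf I+\mathbf I\otimes\mathbf R-\mathbf R\otimes\mathbf R)\mathbf h$$

is an array with the same line sums as $\mathbf y^0$. Here the first factor acts on facilities and the second on locations. Only the line sums of $\mathbf h$ enter the last expression, so it is computed in $O(n)$ operations. Since those sums are nonnegative,

$$\begin{aligned}\mathbf y-\tilde{\mathbf y}&\le(\mathbf Q\otimes\mathbf I+\mathbf I\otimes\mathbf Q+\mathbf Q\otimes\mathbf Q+\mathbf P\otimes\mathbf P)\mathbf h\\ &\le\frac{2\theta}{(N-1)(N-2)}+\frac{N\theta}{(N-1)(N-2)^2}+\frac{2\theta}{(N-2)^2}+\frac{2(N-1)^2}{N(N-2)}\,\mathbf Y,\end{aligned}$$

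where the last two terms bound $(\mathbf P\otimes\mathbf P)\mathbf h$, and

$$Y(i,i';j,j')=\frac{(N-1)(w_{ij}+w_{i'j'})+w_{ij'}+w_{i'j}}{N(N-2)}.$$

Every line sum of $\mathbf Y$ at $e$ equals $w_e+\theta/(N-2)$. Thus $\mathbf Y=\theta\frac{2N-2}{N-2}\mathbf z^1$ for some $\mathbf z^1\in\mathcal P_2$. Let $\mathbf z^2\in\mathcal P_2$ be the constant array with entries $1/(N(N-1))$.

The resulting coefficients of $\theta\mathbf z^1$ and $\theta\mathbf z^2$ decrease with $N$. At $N=5$ they are $256/45<6$ and $95/9<11$. Hence $\mathbf y\le\tilde{\mathbf y}+6\theta\mathbf z^1+11\theta\mathbf z^2$, and the right side is $1+17\theta$ times a point of $\mathcal P_2$. □

## 4 An iteration with inexact prices

Let $\boldsymbol\gamma\ge\mathbf 0$ be a nonzero array, and consider

$$\gamma^*=\max\{\boldsymbol\gamma^{\mathsf T}\mathbf z:\mathbf z\in\mathcal P_k\}.$$

By Theorem 3.1, $\gamma^*$ is also the maximum of $\boldsymbol\gamma^{\mathsf T}\mathbf y/\Psi(\mathbf y)$ over all nonzero $\mathbf y\ge\mathbf 0$. We smooth $\Psi$ and increase one component of $\mathbf y$ at a time. Given $\epsilon\in(0,1)$, set

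$$\delta=\frac{\epsilon}{12(1+C)},\qquad r=\frac{k\ln(2N)}\delta,\qquad\eta=\frac{\delta}{2k(r+1)}.$$

For $\mathbf y>\mathbf 0$, put $F_T=H_T=y_T$ on cells. For $|S|<k$, define

$$F_{S,v}=\sum_{f\ni v}F_{S+f},\qquad F_S=\big(\operatorname{mean}_vF_{S,v}^{\,r}\big)^{1/r},$$

$$H_{S,v}=\sum_{f\ni v}H_{S+f},\qquad H_S=\big(\operatorname{mean}_vH_{S,v}^{-r}\big)^{-1/r}.$$

We call these $O(m)$ numbers *registers*, and we write $F=F_\emptyset$ and $H=H_\emptyset$. Every register is a nondecreasing function of the line sums of $\mathbf y$, homogeneous of degree one. By the standard properties of power means, $F$ is convex, $H$ is concave, $H\le F$, and $F=H=1$ on $\mathcal P_k$. Each mean is within a factor $(2N)^{1/r}$ of the corresponding maximum or minimum, so

$$e^{-\delta}y_\emptyset^+\le F\le y_\emptyset^+,\qquad y^-_\emptyset\le H\le e^\delta y^-_\emptyset. \tag{4.1}$$

The chain rule gives

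$$\frac{\partial F}{\partial y_T}=\sum\prod_{a=1}^k\frac{(F_{S_a,v_a}/F_{S_a})^{r-1}}{2(N-a+1)},\qquad \frac{\partial H}{\partial y_T}=\sum\prod_{a=1}^k\frac{(H_{S_a}/H_{S_a,v_a})^{r+1}}{2(N-a+1)}. \tag{4.2}$$

The sums run over the $k!\,2^k$ ways to order $T$ as $e_1,\dots,e_k$ and choose endpoints $v_a\in e_a$, and $S_a=\{e_1,\dots,e_{a-1}\}$.

We say that $T$ *belongs to* the registers appearing in (4.2). These are the registers indexed by $S$ or $(S,v)$, where $S\subsetneq T$ and $T\setminus S$ covers $v$. There are $O(1)$ of them, and no other register depends on $y_T$.

Round each register down to an integer power of $1+\eta$. Let $p_T$ and $q_T$ be the two expressions in (4.2), evaluated at the rounded values. Given a target $U>0$, a cell is *profitable* if

$$\gamma_T>U\big((1+C)p_T-Cq_T\big). \tag{4.3}$$

The algorithm keeps a queue of registers, without repetitions.

**Envelope Pricing Algorithm**

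- **Initialization:** Let $\mathbf y$ be the constant array in $\mathcal P_k$. Set $U=\binom Nk\max_T\gamma_T$, and put $F_\emptyset$ in the queue.
- **Pricing:** While the queue is nonempty, remove a register and then examine each cell belonging to it. Increment that cell for as long as it is profitable.
- **Increment of $T$:** Increase $y_T$ by $\eta$ times the smallest of the $2k$ line sums containing it. Update the registers, put those whose rounded values changed in the queue, and check the stopping criterion.
- **Target reduction:** When pricing ends, divide $U$ by $1+\epsilon/4$, put $F_\emptyset$ in the queue, and return to pricing.
- **Stopping criterion:** If $F\ge1/\delta$, stop and return $V=(1+\epsilon/4)^2U$.

**Theorem 4.1** *Fix $k\ge2$ and let $N\ge7k$. Assume that $\boldsymbol\gamma\ge\mathbf 0$ is nonzero and that each $\gamma_T$ can be obtained in $O(1)$ operations. Then the algorithm returns $V$ with*

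$$(1-\epsilon)V\le\gamma^*\le V$$

*in $O(n\epsilon^{-2}\log N\log(N/\epsilon))$ operations, using $O(m)$ numbers of working storage. With $O(n)$ storage and the same operation bound, we also obtain $\mathbf z\in\mathcal P_k$ with $\boldsymbol\gamma^{\mathsf T}\mathbf z\ge(1-\epsilon)V$.*

**Proof** The argument has 4 steps.

I. *Accuracy of the prices*:
An increment multiplies each line sum, and hence each register, by at most $1+\eta$. Throughout the increment, a register stays between its initial rounded value and $(1+\eta)^2$ times that value. Since $2k(r+1)\eta=\delta$, (4.2) gives

$$e^{-\delta}p_T\le\frac{\partial F}{\partial y_T}\le e^\delta p_T,\qquad e^{-\delta}q_T\le\frac{\partial H}{\partial y_T}\le e^\delta q_T, \tag{4.4}$$

both at the current point and along the next increment.

II. *The upper bound*:
When pricing ends, no cell is profitable. Indeed, each change in the data of (4.3) for $T$ leaves in the queue a register to which $T$ belongs. So $T$ is examined after the last such change, and the examination ends only when $T$ is unprofitable.

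For $\mathbf z\in\mathcal P_k$, convexity, concavity, and homogeneity give

$$\nabla F(\mathbf y)\mathbf z\le F(\mathbf z)=1,\qquad \nabla H(\mathbf y)\mathbf z\ge H(\mathbf z)=1.$$

Multiply the reverse of (4.3) by $z_T$, sum over $T$, and use (4.4). It follows that whenever pricing ends,

$$\gamma^*\le U\big((1+C)e^\delta-Ce^{-\delta}\big)\le U\big(1+3(1+C)\delta\big)=(1+\epsilon/4)U. \tag{4.5}$$

The initial target is at least $\gamma^*$. Hence $\gamma^*\le(1+\epsilon/4)^2U$ at all times.

III. *Operations and storage*:
Every cell is contained in an assignment, so $\gamma^*\ge\max_T\gamma_T$. By (4.5), there are $O(\epsilon^{-1}\log N)$ target reductions.

Each register starts at a value of at least $N^{-k}$ and never decreases. It is bounded by $y^+_\emptyset\le e^\delta(1+\eta)/\delta\le2/\delta$. Its rounded value therefore changes at most

$$J=1+\log_{1+\eta}(2N^k/\delta)=O(\epsilon^{-2}\log N\log(N/\epsilon))$$

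times. Since a cell belongs to $O(1)$ registers, it is examined $O(J)$ times in all. Each increment multiplies some line sum by exactly $1+\eta$, so there are at most $mJ$ increments. In particular, the algorithm stops.

Testing (4.3) takes $O(1)$ operations. So does an increment, provided that we store the sums of powers defining $F_S$ and $H_S$ and update in order of decreasing $|S|$. The total is $O(nJ)$ operations. Only the registers, these sums, and the queue are stored. The individual components of $\mathbf y$ are never read.

IV. *The lower bound*:
Let $U$ now denote the final, and smallest, target. Consider an increment of size $\Delta$ in $y_T$, and let $\Delta F$ and $\Delta H$ be the resulting changes in $F$ and $H$. By (4.3), (4.4), and $\gamma_T\ge0$,

$$\gamma_T\Delta/U\ge(1+C)e^{-\delta}\Delta F-Ce^\delta\Delta H.$$

Initially $F=H=1$. Summing over all increments gives

$$\boldsymbol\gamma^{\mathsf T}\mathbf y/U\ge(1+C)e^{-\delta}F-Ce^\delta H-1$$

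at termination. On the other hand, (4.1) gives

$$F\le\Psi(\mathbf y)\le(1+C)e^\delta F-Ce^{-\delta}H.$$

Using $H\le F$, $e^\delta-e^{-\delta}\le3\delta$, and $1\le\delta F$, we conclude that

$$\boldsymbol\gamma^{\mathsf T}\mathbf y/U\ge\Psi(\mathbf y)-(4+6C)\delta F\ge(1-\epsilon/2)\Psi(\mathbf y).$$

The point $\mathbf z$ of Theorem 3.1 then satisfies

$$\gamma^*\ge\boldsymbol\gamma^{\mathsf T}\mathbf z\ge(1-\epsilon/2)U\ge(1-\epsilon)V.$$

If $\mathbf y$ has been stored, $\mathbf z$ is computed in $O(n)$ further operations. □

For $N<7k$ the LP has bounded size. For general $\boldsymbol\gamma$, the dependence on $n$ is optimal up to logarithms, since a relative error bound requires distinguishing the zero array from an array with one nonzero entry. The maximization problem with $k=2$ is the LP rounded in [16]. For lower bounds, we have the following consequence.

**Corollary 4.2** *Fix $k\ge2$ and let $N\ge7k$. Consider a QAP in which each pair of disjoint edges has a cost in $[0,\bar c]$, and let $c^*$ be the minimum cost over $\mathcal P_k$. Within the operation bound and $O(m)$ working storage of Theorem 4.1, we can compute a number $B$ with*

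$$c^*-\epsilon\,\bar c\binom N2\le B\le c^*.$$

**Proof** Give each pair the profit $\bar c$ minus its cost. The pair variables sum to $\binom N2$, so $c^*=\bar c\binom N2-\gamma^*$. If all profits vanish, this determines $c^*$. Otherwise apply Theorem 4.1 with tolerance $\epsilon/2$, and take $B=\bar c\binom N2-V$. Then $0\le V-\gamma^*\le\epsilon\gamma^*\le\epsilon\bar c\binom N2$. □

## 5 Exact solutions and dense factorizations

We now take $k=2$ and consider an arbitrary system

$$\mathbf B\mathbf w=\mathbf d,\qquad\mathbf w\in[0,1]^p, \tag{5.1}$$

with integer data bounded in magnitude by $\beta\ge1$. Let $s$ be the total number of variables, equations, and binary digits in the nonzero data. Universality theorems are known for three-way transportation polytopes [6] and for several combinatorial relaxations [17]. The point of the next result is that the fixed matrices of [10] suffice, with only $O(s)$ rows.

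**Theorem 5.1** *In $O(s^{4/3})$ operations we can construct $N=O(s^{1/3})$, a 0–1 array $\mathbf c$, cells $T_1,\dots,T_p$, and $\alpha>0$ such that*

$$\mathbf y\mapsto\alpha\,(y_{T_1},\dots,y_{T_p})$$

*maps the face $\{\mathbf y\in\mathcal P_2:\mathbf c^{\mathsf T}\mathbf y=0\}$ onto the solution set of (5.1). The image of any $\mathbf y\in\mathcal P_2$ violates each constraint of (5.1) by at most $s^{O(1)}\beta\,\mathbf c^{\mathsf T}\mathbf y$.*

**Proof** There are 5 steps.

I. *A normal form*:
In the manner of [6, 17], we reduce to $O(s)$ equations in $O(s)$ variables from $[0,1]$. Each equation will say that at most three variables sum to 1, and each variable will occur at most three times. Such equations express the constants 0 and 1, complementation, equality, addition, and halving.

Let $Q$ be the least power of two with $Q\ge2(p+1)$. Form $u_0=1/Q$ by halving. Represent $w_a$ by $u_a=w_a/Q$, and impose $u_a\le u_0$ with a slack variable.

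Write each equation of (5.1) as an equality of two sums $\sum_ab_au_a$ with integers $0\le b_a<2^\ell$, where $\ell$ is the largest bit length in that equation. To evaluate a sum, start from zero. For each binary position, from lowest to highest, add the $u_a$ whose coefficients have a 1 there, and then halve. All intermediate values lie in $[0,1]$, and the result is $2^{-\ell}\sum_ab_au_a$.

Finally, replace each variable that occurs several times by a chain of alternating copies and complements. The total size is $O(s)$.

II. *Routing*:
Choose $q=O(s^{1/3})$ so that $q^3$ bounds the numbers of variables and equations. Place the variables at distinct integer points of $[1,q]^3$, and the equations at distinct integer points of $(2q,3q]^3$. Each occurrence of a variable gets its own *port*, obtained by adding $q$ to one coordinate of the variable's point.

As in a Clos network [4], join a port $\mathbf a$ to its equation $\mathbf b$ by the path

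$$\mathbf a,\quad(g_1,a_2,a_3),\quad(g_1,g_2,a_3),\quad(g_1,g_2,b_3),\quad(g_1,b_2,b_3),\quad\mathbf b,$$

with $g_1,g_2\in(3q,8q]$. Choose $g_1$ greedily to differ between paths sharing $(a_2,a_3)$ or $(b_2,b_3)$. Each path has fewer than $5q$ such conflicts. Then choose $g_2$ to differ between paths sharing $(g_1,a_3)$ or $(g_1,b_3)$, which gives fewer than $3q$ conflicts. All interior points of the paths are now distinct.

A *piece* is either two consecutive points of a path, or a variable's point together with its ports. A piece has at most four points, and a point lies in at most three pieces. Using $t=300q$ colors, greedily color the pieces so that two pieces differ in color whenever they contain points agreeing in at least two coordinates. This is possible because a piece has at most $4\cdot24q\cdot3$ conflicts. All the greedy choices take $O(q^4)$ operations.

Append to each point of each piece the color of that piece. This gives a set of *sites* in $[1,t]^4$. Declare an axis-parallel line *tight* if it contains two sites of one piece, or if it runs in the fourth direction over a point of a path. Every other axis-parallel line contains at most one site.

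Give the sites values in $[0,1]$ that sum to 1 on each tight line. If the site over a variable's point has value $1-u$, the other sites of its piece have value $u$. Each step of a path then has values $1-u$ and $u$, in that order. The line over an equation's point imposes that equation. Thus these assignments correspond exactly to the solutions of the normal form.

III. *The costs*:
Let $G$ consist of two disjoint copies of $K_{t,t+1}$, and let $N=4t+2$. Identify a site $(i,j,i',j')$ with the pair formed by edge $(i,j)$ of the first copy and edge $(i',j')$ of the second. Axis-parallel lines become lines $(e,v)$ of the LP.

Within each copy, call $\{(i,j),(i+1,j+1)\}$ a *link*, with indices taken modulo $t$ and $t+1$ respectively. Since these moduli are coprime, the links connect all edges of the copy. Declare every line containing a link to be tight. Such a line contains no other link or site.

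Let $v_1$ and $v_3$ denote facilities 1 and 3 of a copy. Give cost 1 to the following pairs, and cost 0 to all others:

- pairs containing an edge outside $\widehat G$;
- pairs of edges of $G$ that are neither sites nor links;
- the pair $\{e,vv'\}$, for each tight line $(e,v)$;
- the pair $\{v_1v_1',v_3v_3'\}$, for each copy.

IV. *Equivalence*:
Suppose that $\mathbf y\in\mathcal P_2$ has cost zero. On a tight line $(e,v)$, the sites or links sum to $y_e$. The links therefore force $y_e$ to have a common value $\xi$ on each copy.

No site or link covers both $v_1$ and $v_3$. Hence $y_f=y_{\{f,v_1v_1'\}}$ for each edge $f$ of $G$ at $v_3$. The line $(v_1v_1',v_3)$ then gives $y_{v_1v_1'}=(t+1)\xi$. The line $(\emptyset,v_1)$ gives $y_{v_1v_1'}+(t+1)\xi=1$. Thus $\xi=1/(2t+2)$ in both copies, and the site variables divided by $\xi$ solve the system in step II.

Conversely, given a solution of that system, set $b_\emptyset=1$ and $b_e=\xi=1/(2t+2)$. On pairs, let $b$ be $\xi$ times the given value at a site, $\xi$ at a link, and zero elsewhere. Vertex sums are at most $1/2$ and line sums are at most $\xi$, so Lemma 3.2 applies. By (3.3), the resulting point has

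$$z_{\{e,vv'\}}=\xi-\sum_{f\ni v}b_{e+f}=0$$

on tight lines. Likewise $z_{\{v_1v_1',v_3v_3'\}}=1-\frac12-\frac12=0$. Its cost is therefore zero.

We take $\alpha=Q/\xi$, and let $T_a$ be a site carrying $u_a$. Writing the costs takes $O(N^4)=O(s^{4/3})$ operations.

V. *Positive cost*:
Let $\mathbf y\in\mathcal P_2$ have cost $\kappa$. The terms discarded from each equation in the first half of step IV sum to $O(\kappa)$. The deductions along links, paths, and copy chains add polynomially many such errors and divide by $\xi$. So the equations of step I hold to within $s^{O(1)}\kappa$. Each evaluation in step I has $O(s)$ additions and halvings, and recovering (5.1) multiplies the error by at most $Q2^\ell\le2Q\beta$. □

Suppose that $\nu\ge4/3$ and that the Adams–Johnson minimum can be approximated within any finite *ratio* in $O(m^\nu)$ operations. By Theorem 5.1, feasibility of (5.1) can then be decided in $O(s^\nu)$ operations. Similarly, a method that finds feasible points of additive error $\epsilon$ in $m^\nu\,\mathrm{polylog}(1/\epsilon)$ operations yields a high accuracy method for (5.1) with the same exponent.

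The construction also explains the fill reported in [10].

**Corollary 5.2** *Let $\mathbf A$ be the matrix of (2.1) for $k=2$, and let $\sigma>0$. For every ordering of the rows, the symbolic Cholesky factor of $\mathbf A\mathbf A^{\mathsf T}+\sigma\mathbf I$ has $\Omega(m^2)$ nonzeros.*

**Proof** In the graph of $\mathbf A\mathbf A^{\mathsf T}$, two lines are adjacent when they share a variable. This graph contains the corresponding graph for each smaller $N$, so we may assume $N=1200q+2$.

There are cubic graphs with $\Theta(q^3)$ vertices and at most $q^3$ edges whose treewidth is $\Omega(q^3)$, since expanders have linear treewidth [9]. Apply steps II and III to the system stating that the edge variables at each vertex sum to 1. The tight lines of one variable, excluding the equation lines, form a connected set adjacent to its two equation lines. These sets are disjoint.

Thus the cubic graph is a minor of the graph of $\mathbf A\mathbf A^{\mathsf T}$, which consequently has treewidth $\Omega(m)$. The filled graph of any ordering is a chordal supergraph, so it contains a clique of size $\Omega(m)$. □

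To summarize, at any fixed level and fixed accuracy, relative for profits or additive for costs, the QAP relaxations can be solved with work nearly proportional to the number of nonzeros. The bound itself needs only the storage of a few dual vectors. Our constants are not optimized, the value of $C$ proved for $k\ge3$ is far too large for practical use, and we report no experiments. Whether the iterative Dual Active Set Algorithm of [10] satisfies a comparable bound remains open.
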